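# Smoothed Correlators For Symmetric Many-Cut Matrix Models: The Kane–Fisher Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract**

Confine the circular β-ensemble to $n$ equal, equally spaced arcs, and let the number of eigenvalues grow through multiples of $n$. We compare the limiting variance of the trace with its value on the full circle. The ratio is proved to be $1-n^{-\min(1,\,4/\beta-2)+o(1)}$ for $\beta<2$ and $n^{-\min(1,\,\beta-2)+o(1)}$ for $\beta>2$. Below the cap at 1, these are the exponents that Kane and Fisher predicted for conduction through an impurity. We deduce the same laws for the imaginary-frequency mobility, averaged over dyadic bands, of discrete Gaussian chains with symbol $2\pi K|k|+O(k^2)$, $K\ne1$. They also hold for the resistively shunted Josephson junction at every positive coupling and capacitance, except that there the lower bound is proved only for $K>2/3$.

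## 1 Introduction

Brézin and Deo [1] found that a second cut changes the smoothed correlator of a matrix model and makes it depend on the parity of $N$. They asked whether the one-cut formula can then be trusted in mesoscopic applications, and how a renormalization group could handle gaps. For a fixed number of regular cuts the correlator is now understood: the filling numbers add a discrete Gaussian component [2, 3, 4].

With many cuts the filling numbers form a system of their own, an integer-valued chain with inverse-square interaction. This chain also describes a quantum particle in a periodic potential with Ohmic friction $K$, or a Josephson junction shunted by a resistance $h/(4e^2K)$. Schmid [5] predicted a transition at $K=1$. The renormalization group [6, 7] further predicts that the mobility at frequency $k$ vanishes like $k^{2K-2}$ for $K>1$ and approaches its free value like $k^{2/K-2}$ for $K<1$, whatever the strength of the potential. At imaginary frequency these powers compete with a term of order $k$. We prove these exponents in the form stated in Section 2. The location of the transition follows, but the exponents are our subject.

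Kjaer and Hilhorst [8] solved one inverse-square chain at its self-dual point. Fröhlich and Zegarlinski [9] proved localization at low temperature. Garban [10] proved, for particular couplings, that the free behaviour is recovered at high temperature. Imbrie and Newman [11] bounded the analogous exponent of the inverse-square Ising model. The physical picture is supported by the Bethe ansatz [12], by field theory and by numerics [13, 14]. We know of no earlier proof of the exponents at arbitrary coupling.

Section 3 describes the large $N$ limit with $n$ cuts. Section 4 derives identities at $\beta=2$ that hold in every external potential. Section 5 writes the model with $\beta<2$ as the $\beta=2$ model in a random potential and obtains a small power of decay. Section 6 improves that power to the sharp one. Section 7 treats general chains and the lower bounds, and Section 8 treats the junction. Three auxiliary lemmas are proved in Appendix A.

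## 2 Notation, Conventions, Results

For $K\neq1$ put
$$\gamma=\min\{1,\,2K-2\}\quad(K>1),\qquad \gamma=\min\{1,\,2/K-2\}\quad(K<1).$$
Constants $c,C>0$ may depend on the model and on $\varepsilon$, but never on $n$ or the frequency. Frequencies belong to $(2\pi/n)\mathbb Z$, with $n\ge2$. For $2\pi/n\le\kappa\le\pi$, the symbol $[\,\cdot\,]_\kappa$ denotes the average over $\kappa/2\le|k|\le\kappa$.

**Chains.** An even function $A$ on $[-\pi,\pi]$ is *admissible with parameter* $K>0$ if
$$A(k)\ge c|k|,\qquad \big|A(k)-2\pi K|k|\big|\le Ck^2 .$$
The chain $h:\mathbb Z/n\mathbb Z\to\mathbb Z$, taken modulo constants, has weight $e^{-\langle h,Ah\rangle/2}$. Here $\langle h,Ah\rangle=n^{-1}\sum_kA(k)|\hat h(k)|^2$ and $\hat h(k)=\sum_j h_je^{-ikj}$. For example, the periodized energy $K\sum_{i<j}(h_i-h_j)^2/(i-j)^2$ has $A=2\pi K|k|-Kk^2$. The mobility is
$$\mu_A(k)=A(k)\,\mathbb E|\hat h(k)|^2/n .$$

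**The junction.** Let $x(t)$ be a continuous path of period $n$, taken modulo integer constants. Start from the Gaussian measure with symbol $\mathcal A(k)=2\pi K|k|+Mk^2$, with the mean of $x$ uniform modulo 1. Weight it by $\exp(\lambda\int_0^n\cos2\pi x\,dt)$. The mobility is $\mu(k)=\mathcal A(k)\mathbb E|\hat x(k)|^2/n$.

In both models write $D=\mu$ if $K>1$, and $D=1-\mu$ if $K<1$.

**Theorem 1.** *For every admissible chain with $K\ne1$ and every $\varepsilon>0$,*
$$c\,\kappa^{\gamma}\le[D]_\kappa\le C\,\kappa^{\gamma-\varepsilon},\qquad 2\pi/n\le\kappa\le\pi. \tag{2.1}$$

**Theorem 2.** *For the junction with $K\ne1$ and any $M,\lambda>0$, the upper bound in (2.1) holds. If also $K>2/3$, the lower bound holds for $\kappa\le c$.*

**The matrix model.** Fix $s\in(0,1)$ and write $\zeta=e^{2\pi ix/n}$. Let $E$ be the circle with the gaps $|x-j|<(1-s)/2$, $j\in\mathbb Z$, removed. Give $N$ points of $E$ a density proportional to $\prod_{i<j}|\zeta_i-\zeta_j|^\beta$, where $\beta=2K$. With $\operatorname{Tr}f=\sum_i f(\zeta_i)$, set
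$$R_n=K\lim_{N\to\infty,\ n|N}\mathbb E|\operatorname{Tr}\zeta|^2 .$$
On the full circle this limit equals 1.

**Theorem 3.** *Let $\beta\neq2$, $\varepsilon>0$, and let $n$ be large. If $\beta<2$, then $cn^{-\gamma}\le 1-R_n\le Cn^{-\gamma+\varepsilon}$. If $\beta>2$, the same bounds hold for $R_n$.*

We need two general facts about chains. The first is duality. Put $A^*=16\pi^2\sin^2(k/2)/A$, which is admissible with parameter $1/K$. For $\sum_j f_j=0$, Poisson summation gives
$$\mathbb E_Ae^{\langle f,h\rangle}=e^{\langle f,A^{-1}f\rangle/2}\,\mathbb E_{A^*}\cos\big(2\pi\langle m,A^{-1}f\rangle\big),\qquad m_j=h_{j+1}-h_j .$$
Expanding to second order,
$$\mu_A+\mu_{A^*}=1 . \tag{2.2}$$
In particular $0\le\mu_A\le1$.

The second fact extends an inequality of Regev and Stephens-Davidowitz [15], using Ginibre's duplication method [16].

**Lemma 1.** *Consider a law with finite second moments and weight*
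$$e^{-\langle h,Ah\rangle/2+\langle\xi,h\rangle}\prod_jw_j(h_{j+1}-h_j),$$
*where $\sum_j\xi_j=0$, $w_j>0$ and $w_j(l+1)w_j(l-1)\ge e^{-L}w_j(l)^2$. Its covariance dominates that of every chain with symbol $A'\ge A+4(L+2)\sin^2(k/2)$. If all $w_j\equiv1$, then $A'\ge A$ suffices.*

## 3 The Many-Cut Model

Let $\mathcal H$ be the space of real distributions $\varphi$ on the circle with total mass zero and
$$\|\varphi\|^2=2\sum_{j\ge1}|\varphi(\zeta^j)|^2/j<\infty .$$
This norm is twice the logarithmic energy and is Möbius invariant. A smooth function $f=\sum f_j\zeta^j$ is represented by a vector $e_f$ with $\|e_f\|^2=\sum|j||f_j|^2$.

Decompose $\mathcal H=\mathcal H_0\oplus\mathcal H_1\oplus\mathcal H_2$ orthogonally. Here $\mathcal H_0\oplus\mathcal H_1$ consists of the distributions supported on $E$, and $\mathcal H_1$ of those that also have mass zero on each arc. Let $\Lambda\subset\mathcal H_0$ be the lattice on which all the arc masses are integers.

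Define a law $\mathsf P_K$ with independent components:

- $\varphi_0\in\Lambda$ has weight $e^{-K\|\varphi_0\|^2/2}$;
- $\varphi_1$ is the centred Gaussian field on $\mathcal H_1$ with covariance $K^{-1}$;
- $\varphi_2=0$.

We use the following case of the multi-cut expansion of Borot and Guionnet [4, §1.5]. *As $N\to\infty$ through multiples of $n$,*
$$\mathbb E\,e^{\operatorname{Tr}f-\mathbb E\operatorname{Tr}f}\longrightarrow \mathsf E_K\,e^{\varphi(f)}, \tag{3.1}$$
*uniformly for $f$ in bounded sets of holomorphic functions on a neighbourhood of $E$.*

To match their setting, send a point of a gap to infinity by a Cayley transform. This gives $n$ real intervals with hard edges and the analytic potential $(1+(2/\beta-1)/N)\log(1+x^2)$. It is off-critical, because the equilibrium density of $E$ is positive with inverse square-root edges. Their fixed-filling covariance and period matrix are those of the logarithmic energy on $\mathcal H_1$ and $\mathcal H_0$. Rotation symmetry centres the filling numbers.

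Let $h_j$ be the value of a primitive of $\varphi_0$ on the $j$-th gap. Then $\|\varphi_0\|^2=\langle h,B_sh\rangle$, so $h$ is the chain with symbol $KB_s$.

**Lemma 2.** *The symbol $B_s$ does not depend on $n$ and is admissible with parameter 1. For every $L$ there is an $s$ such that $B_s\ge2\pi|k|+Lk^2$. For $1\le m\le n/2$ and $k=2\pi m/n$,*
$$K\,\mathsf E_K|\varphi(\zeta^m)|^2/m=(1-\epsilon_k)\,\mu_{KB_s}(k)+\epsilon_k',\qquad0\le\epsilon'_k\le\epsilon_k\le Ck . \tag{3.2}$$

## 4 Orthogonal Polynomials, The Kernel

In this section $\beta=2$, $N\ge2$ is finite, and the one-particle weight $\sigma$ is any nonzero finite absolutely continuous measure on the circle. The exact identities are forms of Khrushchev's formula and of the Toda and Ablowitz–Ladik equations; see [17] for background. We derive what is needed.

Let $p$ be the orthonormal polynomial of degree $N$, and let $p^*=\zeta^N\bar p$ on the circle. The projection $\Pi$ onto degrees below $N$ has kernel
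$$\frac{p^*(\xi)\overline{p^*(\zeta)}-p(\xi)\overline{p(\zeta)}}{1-\xi\bar\zeta}.$$
Put $\omega=|p|^2\sigma$ and $\nu=\zeta^{-N}p^2\sigma$. Both have total variation 1. The determinantal covariance formula becomes
$$\operatorname{Cov}(\operatorname{Tr}f,\operatorname{Tr}g)=\iint\frac{(f(\xi)-f(\zeta))(g(\xi)-g(\zeta))}{|\xi-\zeta|^2}\,d(\omega\otimes\omega-\nu\otimes\bar\nu). \tag{4.1}$$
For uniform $\omega$ and $\nu=0$, the right side is $\sum|j|f_jg_{-j}$.

For $|z|<1$ let $b_z(\zeta)=(\zeta-z)/(1-\bar z\zeta)$, and define
$$v(z)=1-\mathbb E|\operatorname{Tr}b_z-\mathbb E\operatorname{Tr}b_z|^2,\qquad u=-\log(1-v).$$
The map $b_z$ carries the ensemble to another of the same kind, so any point $z$ may be moved to the origin. Finally, set $a_j=\nu(\zeta^j)$ for $j\le0$ and $a_j=-\nu(\zeta^j)$ for $j>0$.

**Lemma 3.** *There are holomorphic self-maps $S_\pm$ of the disc, with $S_+(0)=0$ and $S_-(0)=a_0$, such that, with $P=(1-S_+S_-)^{-1}$,*
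$$\int\frac{d\omega}{1-z\bar\zeta}=P,\qquad\int\frac{d\nu}{1-z\bar\zeta}=S_-P,\qquad\int\frac{d\bar\nu}{1-z\bar\zeta}=\bar a_0+S_+P, \tag{4.2}$$
$$1-v=|P|^2(1-|S_+|^2)(1-|S_-|^2). \tag{4.3}$$
*In particular $v(0)=|a_0|^2$ and $|S_--\overline{S_+}|\le2\sqrt v$.*

*Proof.* Let $R$ and $R^*$ be the integrals of $\bar p$ and $\overline{p^*}$ against $d\sigma/(1-z\bar\zeta)$. The identity $\Pi1=1$ reads $p^*R^*-pR=1$.

Since $p^*\perp\zeta,\dots,\zeta^N$ and $p\perp1,\dots,\zeta^{N-1}$, the three integrals in (4.2) equal $p^*R^*$, $pR^*$ and $\bar a_0+p^*R$. The first has real part greater than $1/2$. Taking $S_-=p/p^*$ and $S_+=R/R^*$ proves (4.2).

For $f=b_z$ and $g=\bar b_z$, the integrand in (4.1) is a product of two Poisson kernels. Hence
$$1-v=(2\operatorname{Re}P-1)^2-|S_-P+\overline{S_+P}|^2 .$$
Using $S_+S_-P=P-1$ gives (4.3). The variance is positive and $|S_-|<1$, so $|S_+|<1$. ∎

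Now tilt $\sigma$ to $e^{tf}\sigma$, and let a dot denote the derivative at $t=0$. Orthogonality gives $\dot p=-\Pi(fp)-\frac12\omega(f)p$. Therefore
$$\dot\nu(g)=\nu(fg)-\omega(f)\nu(g)-2\int g\,\overline{p^*}\,\Pi(fp)\,d\sigma .$$
Insert the kernel of $\Pi$ and symmetrize. Subtract the same expression with $(f,g)$ replaced by $(1,fg)$, which vanishes because $\Pi p=0$. The result is
$$\dot\nu(g)=a_0\,\omega(fg)-\omega(g)\nu(f)+\iint(g(\xi)-g(\zeta))(f(\xi)-f(\zeta))\frac{\zeta+\xi}{\zeta-\xi}\,d\omega(\xi)\,d\nu(\zeta). \tag{4.4}$$
We extend this complex-linearly in $f$.

Take $f=\zeta^l$ and $g=\zeta^j$. For uniform $\omega$, the integral is evaluated by
$$\mathrm{p.v.}\!\int\xi^m\frac{\zeta+\xi}{\zeta-\xi}\,d\omega(\xi)=-\operatorname{sgn}(m)\,\zeta^m .$$
In general the integrand in (4.4) is a sum of at most $4|l|$ monomials, so
$$\dot a_j=\operatorname{sgn}(l)\,a_{j+l}+O\Big(|l|\max_{0<|i|\le|j|+|l|}|\omega(\zeta^i)|\Big). \tag{4.5}$$

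Let $\nabla_z$ and $\bar\nabla_z$ denote $\partial_t$ and $\partial_{\bar t}$ for the tilt $\exp(tb_z+\bar t\,\bar b_z)$. Let $\Delta=(1-|z|^2)^2\partial_z\partial_{\bar z}$.

**Lemma 4.** *The function $u$ is subharmonic, and at each $z$*
$$\nabla_z\bar\nabla_zu=\Delta u-2v,\qquad|\nabla_zu|^2\le2v\,\Delta u . \tag{4.6}$$
*Moreover, the average of $|\nabla_wv(0)|^2$ over $|w|=r$ is at most $16(1-r^2)$.*

*Proof.* Move $z$ to 0. By (4.3),
$$\Delta u=q_+^2+q_-^2,\qquad q_+=|S_+'(0)|,\qquad q_-=\frac{|S_-'(0)|}{1-|a_0|^2}.$$
Write $v_m$ for $v(0)$ with $m$ particles. It is the squared modulus of the constant term of the $m$-th monic orthogonal polynomial. Szegő's recursion gives $q_\pm^2=v_{N\pm1}$ and $1-v_N=Z_{N+1}Z_{N-1}/Z_N^2$, where the $Z_m$ are the Toeplitz determinants of $\sigma$. Since $\nabla_0\bar\nabla_0\log Z_m=1-v_m$, the first identity follows.

Taking $g=1$ in (4.4) gives $\dot a_0=a_0\omega(f)-\nu(f)$. By (4.2), $|\nabla_0a_0|=(1-v)q_+$ and $|\bar\nabla_0a_0|=(1-v)q_-$. This proves the inequality in (4.6).

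For the last claim, use the formula for $\dot a_0$, the expansion
$$b_w=-w+(1-|w|^2)\sum_{j\ge1}\bar w^{j-1}\zeta^j, \tag{4.7}$$
and Parseval's identity. ∎

**Lemma 5.** *Let $L\ge2$ and $\eta=\sup_{|w|\le1-1/L}\sqrt{v(w)}$. There is a trigonometric polynomial $a$ of degree at most $L$, with $\|a\|_\infty\le C\eta\log L$, such that for $|j|\le L$*
$$|\omega(\zeta^j)-\delta_{j0}|+|a_j|^2+\Big|a_j-\int a\,\zeta^j\frac{d\vartheta}{2\pi}\Big|\le C\eta^2L^2 .$$

*Proof.* The harmonic function $S_--\overline{S_+}$ is bounded by $2\eta$ on the circle of radius $r=1-1/L$. Let $a$ be the partial Fourier sum of order $L$ of its boundary values. The multiplier $r^{-|j|}1_{|j|\le L}$ has norm $O(\log L)$ on $L^\infty$, by summation by parts. This bounds $a$.

Summing Taylor series gives $|S_\pm|\le2\eta L$ on the circle of radius $r^2$. If $\eta L\le1/4$, apply Cauchy's estimates to (4.2) on that circle. Otherwise the claim is trivial, since all the coefficients are bounded by 1. ∎

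## 5 Below β = 2: A First Power Law

In Sections 5 and 6 we take $K<1$ and put $\delta=1/K-1$. Let $\varphi$ have law $\mathsf P_K$, let $\Gamma_0$ be an independent standard Gaussian field on $\mathcal H$, and set
$$\theta=(1-K)\varphi+\sqrt{1-K}\,\Gamma_0 .$$
This is a Hubbard–Stratonovich transformation. Given $\theta$, the field $\varphi$ has the law $\mathsf P_1$ tilted by $\theta$. Explicitly, $\varphi_0$ has weight $\exp(-\|\varphi_0\|^2/2+\langle\theta_0,\varphi_0\rangle)$, and $\varphi_1$ is standard Gaussian with mean $\theta_1$.

Each integration by parts or flow below involves only $\mathcal H_0$ and finite-dimensional subspaces of $\mathcal H_1$ and $\mathcal H_2$. There $\theta$ has a smooth density. Its logarithmic derivative in a direction $e$ is
$$Y(e)=\mathbb E[\langle e,\varphi\rangle\mid\theta]-\frac{\langle e,\theta\rangle}{1-K}=-\frac{\mathbb E[\langle e,\Gamma_0\rangle\mid\theta]}{\sqrt{1-K}} . \tag{5.1}$$
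Thus $Y(e)$ has Gaussian moment bounds, and
$$\partial_{e'}Y(e)=\operatorname{Cov}^\theta(e,e')-(1+\delta^{-1})\langle e,e'\rangle . \tag{5.2}$$

Define $v(z,\theta)$ and $u(z,\theta)$ from the conditional variance of $\varphi(b_z)$. They are smooth $\Lambda$-periodic functions of $\theta_0$ alone.

Every tilt $\theta_0$ is produced by a locally constant function on $E$. By (3.1), the conditional law is therefore a limit, up to translation, of ensembles from Section 4. A further tilt by $f$ replaces $\theta$ with $\theta+e_f$. All cumulants of order at least two converge, so Lemma 4 holds for $u(z,\theta)$.

Call $y=n(1-|z|^2)$ the *height* of $z$. At height 1, some arc of $E$ has harmonic measure at least $c$. Move $z$ to the origin and test against a smooth neutral charge in that arc. This shows that $\varphi_1$ alone contributes at least $c$ to the variance. By subharmonicity,
$$v\le u\le Cv\le C\qquad\text{for }y\ge1\text{ and all }\theta. \tag{5.3}$$

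**Proposition 6.** *There is $\alpha>0$ such that $\mathbb E\exp(y^\alpha u(z,\theta))\le C$ for $y\ge1$.*

*Proof.* We may assume $y\ge16$. Move $z$ to the origin. Let $\tilde{\mathbb E}$ be the expectation reweighted by $e^{Tu(0,\theta)}$, with $T\ge0$, and let $\|\cdot\|$ be its $L^2$ norm.

The first step is an inequality of Mermin–Wagner type. At a point $w$ put
$$Y=Y(e_{b_w}),\qquad Z=T\,\nabla_wu(0),\qquad q=\tilde{\mathbb E}\Delta u(w).$$
Integrating (4.6) by parts in $\theta$ gives
$$2\tilde{\mathbb E}v=q+\tilde{\mathbb E}[(Y+Z)\bar\nabla_wu]\le q+\sqrt{2q}\,\big(\|\sqrt v\,Y\|+\|Z\|\big).$$
Next integrate $\nabla_w(v\bar Y)$ by parts. Since $|\nabla_w v|\le|\nabla_w u|$, (4.6) and (5.2) give
$$\|\sqrt v\,Y\|^2\le\big(\sqrt{2q}+\|Z\|\big)\|\sqrt v\,Y\|+(1+\delta^{-1})\tilde{\mathbb E}v .$$
Together these imply $\tilde{\mathbb E}v(w)\le C(q+\|Z\|^2)$.

Let $F$ be the angular average of $\tilde{\mathbb E}u(w)$, and put $\rho=1-|w|^2$. The original height of $w$ is at least $y\rho/4$. On the disc $\rho\ge4/y$, (5.3) and the last part of Lemma 4 therefore give
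$$0\le F\le C,\qquad\Delta F\ge cF-CT^2\rho .$$
We have $\Delta\rho\le0$ and $\Delta\rho^{-2\alpha}\le2\alpha(1+2\alpha)\rho^{-2\alpha}$. For small $\alpha\le1/6$, the maximum principle yields
$$F\le C(y\rho)^{-2\alpha}+CT^2\rho .$$

As $F$ is radial and subharmonic, $F(0)$ is at most its value at $\rho=y^{-1/2}$. Hence $F(0)\le Cy^{-\alpha}$ for $T\le y^\alpha$. But $F(0)=\partial_T\log\mathbb Ee^{Tu(0)}$, and integrating in $T$ finishes the proof. ∎

## 6 The Sharp Exponent

Once $v$ is small, (4.5) says that a tilt multiplies the polynomial $a$ by a phase. A random phase then averages $a$ out, at the rate given by the next lemma. This is the standard moment bound for imaginary multiplicative chaos; compare [18].

Let $\mathcal V_J$ be the space of real trigonometric polynomials of degree at most $J$ and mean zero, with $\|f\|^2=\sum|j||f_j|^2$.

**Lemma 7.** *Let $\Gamma$ be standard Gaussian in $\mathcal V_J$, and let $0<\delta'<\min(\delta,1/2)$. For deterministic $g$,*
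$$\Big\|\int g\,e^{i\sqrt\delta\,\Gamma}\,d\vartheta\Big\|_{L^{2m}}\le C_{m,\delta'}\|g\|_\infty J^{-\delta'} .$$

Write $X\prec X'$, with $X'$ deterministic, if $\|X\|_{L^m}\le C_{m,\varepsilon}y^\varepsilon X'$ for all $m$ and all $\varepsilon>0$. The constants must be uniform in $n$ and in points $z$ of height $y\ge1$.

**Proposition 8.** $v(z,\theta)\prec y^{-\gamma}$.

*Proof.* Note that $\gamma/2=\min(\delta,1/2)$. Proposition 6 gives $\sqrt v\prec y^{-\alpha/2}$. We shall find a fixed $b\in(0,1)$ such that, for $\alpha/2\le\chi<\gamma/2$,
$$\sqrt v\prec y^{-\chi}\quad\Longrightarrow\quad\sqrt v\prec y^{-\chi-b(\gamma/2-\chi)} . \tag{6.1}$$
Iterating (6.1) proves the proposition.

Let $y$ be large and move $z$ to the origin. Put $J=\lceil y^b\rceil$ and $L=\lceil2Jy^\varepsilon\rceil$, with $\varepsilon$ small. Define $\eta(\theta)$ as in Lemma 5. Subharmonicity of $u^m$ and (5.3) give
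$$\eta^{2m}\le C_mL^2\int_{|w|\le1-1/(2L)}v^m\,d^2w .$$
Hence $\eta\prec\eta_*:=(y/L)^{-\chi}$. We write $\mathcal E$ for any error that is $\prec\eta_*^2L^{C_0}$, where $C_0$ is an absolute constant.

*Step 1: resampling the low modes.* Identify $\mathcal V_J$ with a subspace of $\mathcal H$, and regard $Y(\theta)$ as a vector in it. Take $\Gamma$ as in Lemma 7, independent of $\theta$. As in Hamiltonian Monte Carlo, solve
$$\ddot f_t=\delta\,Y(\theta+f_t),\qquad f_0=0,\qquad\dot f_0=\sqrt\delta\,\Gamma,\qquad 0\le t\le\pi/2 .$$
By Liouville's theorem and conservation of energy, the law of $(\theta+f_t,\dot f_t)$ does not depend on $t$. All our moment bounds thus hold at each time.

By (5.2),
$$\dddot f_t+\dot f_t=\delta\,(\operatorname{Cov}^{\theta+f_t}-I)\dot f_t .$$
By (4.1) and Lemma 5, the operator in parentheses has norm at most $C\eta(\theta+f_t)^2L^4$ on $\mathcal V_J$. Duhamel's formula gives, uniformly in $t$,
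$$f_t=\sqrt\delta\,\Gamma\sin t+\delta\,Y(\theta)(1-\cos t)+\mathcal E . \tag{6.2}$$

Let $\tilde f$ be the conjugate function, so that $i\tilde f=\sum\operatorname{sgn}(l)f_l\zeta^l$. After increasing $C_0$, (6.2) holds for $\tilde f_t$ in the $C^1$ norm.

Evaluation of $\partial_\vartheta\tilde f$ at a point is a functional of norm $O(J)$ on $\mathcal V_J$. The supremum of a polynomial of degree $J$ is controlled by $O(J)$ of its values. So (5.1) and (6.2) imply, for small $b$,
$$\sup_t\|\partial_\vartheta\tilde f_t\|_\infty\prec J. \tag{6.3}$$

*Step 2: following the coefficients.* Take the $N$-particle ensembles that approximate the conditional law given $\theta$, and tilt them by $f_t$. Choose $N$ so large that, except with probability $e^{-y}$, they reproduce $v(w,\theta+f_t)$ to within $y^{-10}$ for all $t$ and all $|w|\le1-1/L$. Let $a_j(t)$ be their coefficients, and write
$$G_t=\exp\big(i\tilde f_{\pi/2}-i\tilde f_t\big)=\sum_jG_{t,j}\zeta^j .$$

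By (6.3) and Bernstein's inequality, $G_t$ is bounded on a strip of width $(Jy^{\varepsilon/2})^{-1}$, outside an event of probability smaller than any power of $y$. Thus
$$|G_{t,j}|\le C\exp\big(-|j|/(Jy^{\varepsilon/2})\big),$$
and the terms with $|j|>L/2$ are negligible.

Differentiate $\sum_ja_j(t)G_{t,j}$ in $t$. The linear term of (4.5) cancels the derivative of $G_t$ exactly. By Lemma 5, the rest integrates to $\mathcal E$. Since $G_{\pi/2}=1$,
$$a_0(\pi/2)=\int a\,e^{i\tilde f_{\pi/2}}\frac{d\vartheta}{2\pi}+\mathcal E=\int\big(a\,e^{i\delta\tilde Y(\theta)}\big)\,e^{i\sqrt\delta\,\tilde\Gamma}\frac{d\vartheta}{2\pi}+\mathcal E .$$
Here $a$ is the polynomial of Lemma 5 at time 0, and the second equality uses (6.2).

*Step 3: averaging.* The factor in parentheses depends only on $\theta$, and its supremum is $\prec\eta_*$. The field $\tilde\Gamma$ is independent of $\theta$ and has the law of $\Gamma$. Also $|a_0(\pi/2)|^2$ approximates $v(z,\theta+f_{\pi/2})$, which has the law of $v(z,\theta)$. Apply Lemma 7. Since $\varepsilon$ is arbitrary,
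$$\sqrt{v(z,\theta)}\prec(y/J)^{-\chi}J^{-\gamma/2}+(y/J)^{-2\chi}J^{C_0}.$$
If $b(C_0+2)\le\alpha/2$, the first term dominates. This is (6.1). ∎

## 7 Chains, The Lower Bound

**Upper bound in Theorem 1.** Let $K<1$. The conditional mean is the best estimator of $\varphi(b_z)$ given $\theta$. Comparing it with $\theta(b_z)$,
$$1-\mathbb Ev\le\mathbb E|\varphi(b_z)-\theta(b_z)|^2=K^2\,\mathbb E|\varphi(b_z)|^2+1-K .$$
Average over $|z|=r$ using (4.7), and apply Proposition 8:
$$\sum_{m\ge1}m(1-r^2)^2r^{2m-2}\Big(1-\frac{K\,\mathbb E|\varphi(\zeta^m)|^2}{m}\Big)\le Cy^{-\gamma+\varepsilon}.$$
Every term is nonnegative, because (2.2) implies that $\mathsf P_K$ has covariance at most $K^{-1}$.

Choose $y=2\pi/\kappa$. The weights are then at least $c/(n\kappa)$ for $\kappa/2\le2\pi m/n\le\kappa$. By (3.2),
$$[1-\mu_{KB_s}]_\kappa\le C\kappa^{\gamma-\varepsilon}.$$
For a general admissible $A$, Lemma 2 provides $s$ with $KB_s\ge A$. Lemma 1 then gives $\mu_A\ge(1-C|k|)\mu_{KB_s}$. The case $K>1$ follows from (2.2).

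**Lower bound in Theorem 1.** By (2.2) we may take $K>1$.

We first show that $\mu_A(k)\ge c|k|$. Put $W_j=\exp((Ah)_j-A_{jj}/2)$. Shifting $h$ by lattice vectors shows that, for $\sum_j f_j=0$,
$$\mathbb EW_j=1,\qquad\mathbb E[\langle f,h\rangle W_j]=f_j,\qquad\operatorname{Cov}(W_j,W_l)=e^{A_{jl}}-1 .$$
The last matrix has bounded norm, because $A$ does and $\sum_lA_{jl}^2\le C$. Cauchy–Schwarz against $\sum_j f_jW_j$ gives $\mathbb E\langle f,h\rangle^2\ge c\sum_j f_j^2$, as required.

It remains to prove $[\mu_A]_\kappa\ge c\kappa^{2K-2}$ for small $\kappa$. We insert a pair of kinks, in the spirit of [11]. The upper bound will show that their positions can be recovered from the resulting configuration.

Let $\ell=\lfloor1/\kappa\rfloor$. Define $f$ by $\hat f=\hat1_{[0,\ell)}/\ell$ on $\kappa/2\le|k|\le\kappa$, and $\hat f=0$ elsewhere. Then
$$\mathbb E\langle f,h\rangle^2\le C[\mu_A]_\kappa,\qquad\|f\|_\infty\le C\kappa,\qquad\langle f,1_{[0,\ell)}\rangle\ge4c_1>0 .$$
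Consider the plateaus $\Sigma=1_{[i,j)}$ with $0\le i\le c_2\ell$ and $0\le j-\ell\le c_2\ell$. For small $c_2$ they all satisfy $\langle f,\Sigma\rangle\ge2c_1$. Admissibility gives $\langle\Sigma,A\Sigma\rangle\le4K\log\ell+C$.

For a dyadic interval $I$, let $d_I(h)$ be the mean of $h$ on the right neighbour of $I$ minus its mean on the left neighbour. The Fourier multiplier of $d_I$ is at most $C\min(|k||I|,(|k||I|)^{-1})$. The upper bound in (2.1) therefore gives $\mathbb Ed_I^2\le C|I|^{-\gamma/2}$.

Call $h$ *good for* $(i,j)$ if both of the following hold:

- $|\langle f,h\rangle|\le c_1$;
- $|d_I(h)|<1/2$ for every dyadic $I$ with $Q\le|I|\le c_2\ell$ that lies within $8|I|$ of $i$ or $j$.

If $Q$ is a large constant and $\kappa$ is small, this event has probability at least $1/2$. It is invariant under $h\to-h$, so
$$\sum_{h\text{ good}}\mathbb P(h+\Sigma)=e^{-\langle\Sigma,A\Sigma\rangle/2}\,\mathbb E\big[1_{\rm good}\cosh\langle Ah,\Sigma\rangle\big]\ge c\ell^{-2K}. \tag{7.1}$$

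Suppose $h+\Sigma=h'+\Sigma'$, where each configuration is good for its own plateau. If $|i-i'|>8Q$, choose a dyadic $I\ni i$ with $|i-i'|/8<|I|\le|i-i'|/4$. Then $d_I(\Sigma)=1$ and $d_I(\Sigma')=0$, which contradicts goodness. The same argument applies to $j$ and $j'$.

Hence, when (7.1) is summed over the plateaus, each configuration is counted at most $CQ^2$ times. There are at least $c\ell^2$ plateaus, and every configuration counted has pairing at least $c_1$ with $f$. So $\mathbb E\langle f,h\rangle^2\ge c\ell^{2-2K}$. This proves Theorem 1. ∎

**Proof of Theorem 3.** By (3.1), $R_n=K\,\mathsf E_K|\varphi(\zeta)|^2$. Use (3.2) with $m=1$, and Theorem 1 with $A=KB_s$ and $\kappa=2\pi/n$. ∎

## 8 The Josephson Junction

We construct admissible symbols $A_1$ and $A_2$, with parameters $K$ and $1/K$, such that for $0<|k|\le\pi$
$$\frac{\mu_{A_1}(k)}{1+C|k|}\le\mu(k)\le1-\mu_{A_2}(k)+C|k| . \tag{8.1}$$
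Theorem 2 then follows from Theorem 1. For $2/3<K<1$, the term $C|k|$ is negligible in the lower bound because $\gamma<1$.

Let $H$ denote the piecewise linear interpolation of an integer sequence $h$. Then $\hat H(k)=\operatorname{sinc}^2(k/2)\,\hat h(k)$. A form with symbol $S$, evaluated on $H$, has symbol
$$S^\flat(k)=\sum_{l\in\mathbb Z}S(k+2\pi l)\operatorname{sinc}^4\big((k+2\pi l)/2\big).$$

**The left inequality.** Put $h_j=\lfloor x(j)\rfloor$ and condition on $x-H$. By the Cameron–Martin formula, $h$ has a law as in Lemma 1, with symbol $\mathcal A^\flat$ and $e^{-\lambda}\le w_j\le e^\lambda$. The variance of $\hat x(k)$ is at least its mean conditional variance. We may therefore take $A_1=\mathcal A^\flat+4(4\lambda+2)\sin^2(k/2)$.

**The right inequality.** Expanding in $\lambda$ gives a neutral gas of charges $\pm1$, each with fugacity $\lambda/2$. Let $q(t)$ be the total charge in $(0,t]$. Its weight is $\exp(-\frac12\langle q,(G+\tau)^{-1}q\rangle)$, where $G(k)=K/(2\pi|k|)$ and $\tau=M/4\pi^2$. The calculation behind (2.2) gives
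$$\mathbb E|\hat q(k)|^2/n=(G+\tau)(1-\mu).$$

Introduce a field $\psi$ as follows. Take the Gaussian measure with inverse covariance $G^{-1}+\tau^{-1}$, and replace the weight of $q$ by $\exp(-\|q\|_2^2/2\tau+\langle q,\psi\rangle/\tau)$. Integrating out $\psi$ restores the law of $q$. Given $q$, the field $\psi$ is Gaussian with mean $Gq/(G+\tau)$ and covariance $G\tau/(G+\tau)$. Hence
$$\mathbb E|\hat\psi(k)|^2/n=G-\frac{G^2\mu}{G+\tau}. \tag{8.2}$$

Put $h_j=q(j)$ and condition on $\psi_0=\psi-H$. By the Cameron–Martin formula, the exponent becomes
$$-\tfrac12\langle H,G^{-1}H\rangle-\langle\psi_0,G^{-1}H\rangle-\|q-H\|_2^2/2\tau+\langle q-H,\psi_0\rangle/\tau .$$
The last two terms split over unit intervals. So $h$ has a law of the form in Lemma 1, with symbol $(G^{-1})^\flat$. We must check the condition on $w_j$.

On a unit interval, a charge $\pm1$ at $t$ contributes $\pm(1_{t'>t}-t')$ to $(q-H)(t')$. Pair energies are thus at most $1/\tau$ in absolute value. Let $z_{a,b}$ be the partition function of the interval with $a$ positive and $b$ negative charges, so that $w_j(l)=\sum_{a-b=l}z_{a,b}$.

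Cauchy–Schwarz in the position of one additional charge gives, uniformly in $\psi_0$,
$$z_{a,b}^2\le2e^{1/\tau}z_{a+1,b}\,z_{a-1,b}\quad(a\ge1),\qquad z_{0,b}^2\le2e^{1/\tau}z_{0,b-1}\,z_{0,b+1}\quad(b\ge1),$$
and also $z_{0,0}^2\le4\lambda^{-2}e^{1/\tau}z_{1,0}z_{0,1}$. Summing over each of the three classes, again by Cauchy–Schwarz, gives $w_j(l)^2\le Cw_j(l+1)w_j(l-1)$.

Lemma 1 applies with $A_2=(G^{-1})^\flat+C\sin^2(k/2)$. It bounds (8.2) below by $G\mu_{A_2}/(1+C|k|)$. This proves (8.1). ∎

## 9 Conclusion

In the symmetric model with $n\mid N$, the variance of the trace returns to its gapless value as the number of cuts grows if $\beta<2$, and it vanishes if $\beta>2$. The rates do not depend on the width of the gaps. The renormalization that produces them moves a point into the disc and resamples the potential seen from that point. It never removes a row and a column, so it avoids the parity problem raised in [1].

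We have not removed the $\varepsilon$ from the upper bounds or continued them to real frequencies. Nor have we treated fractional values of $N/n$, the many-cut analogue of odd $N$.

## Appendix A

**Proof of Lemma 1.** Let $h'$ have the first law, and let $h$ be an independent chain with symbol $A'$. Put $X=h'+h$ and $X'=h'-h$. They range independently over a common class modulo twice the lattice. For any constant $m$,
$$(\langle f,h'\rangle-m)^2-\langle f,h\rangle^2=(\langle f,X\rangle-m)(\langle f,X'\rangle-m).$$
It suffices to show that the joint weight is a positive semidefinite kernel in $(X,X')$ on each class.

Write $A'=A''+4(L+2)\sin^2(k/2)$. Up to a factor $g(X)g(X')$, the weight is the product of $\exp(\frac14\langle X,(A''-A)X'\rangle)$, which is positive semidefinite, and the edge kernels
$$w_j\big((a+b)/2\big)\,e^{-(L+2)(a-b)^2/8}.$$
Here $a\equiv b\pmod2$ are the increments of $X$ and $X'$.

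Divide an edge kernel by $\sqrt{w_j(a)w_j(b)}$. Its diagonal entries become 1. Since $\log w_j(l)+Ll^2/2$ is convex, its entries at $a-b=2l$ are at most $e^{-l^2}$. As $2\sum_{l\ge1}e^{-l^2}<1$, the kernel is diagonally dominant, hence positive semidefinite. Schur's product theorem finishes the proof. If $w_j\equiv1$, omit the edge kernels and take $A''=A'$. ∎

**Proof of Lemma 2.** For $h_j=e^{ikj}$, the minimizing primitive is $e^{ikx}g(x)$ with $g$ of period 1. Thus
$$B_s(k)=2\pi\min\big(|k||g_0|^2+R^2\big),\qquad R^2=\sum_{l\ne0}|k+2\pi l||g_l|^2,$$
where the minimum is over $g$ equal to $e^{-ikx}$ on $|x|<(1-s)/2$.

Take $g=e^{-ik\phi}$, with $\phi$ real, smooth, periodic and equal to $x$ on the gap. This gives $B_s\le2\pi|k|+C_sk^2$.

For the minimizer, $\|g-g_0\|_2\le R$. Restricting to the gap gives $R\ge c_s|k|$ and $|g_0-1|\le|k|+R/\sqrt{1-s}$. Hence
$$B_s/2\pi\ge|k|-4k^2/(1-s)+R^2/2 .$$
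This proves admissibility, and also $R^2\le C_sk^2$.

Next, $\inf_kR^2/k^2\to\infty$ as $s\to0$. Otherwise $(g-1)/k$ would have a weak limit in $H^{1/2}(\mathbb R/\mathbb Z)$ equal to $(e^{-ikx}-1)/k$, or to $-ix$, on $(-\frac12,\frac12)$. Such a function has a jump and does not belong to $H^{1/2}$. This proves the second claim.

Finally, by rotation symmetry the projection of $e_{\zeta^m}$ on $\mathcal H_0$ is a multiple of the minimizer with the corresponding frequency. It carries the fraction $1-2\pi R^2/B_s$ of the squared norm. So (3.2) holds with $\epsilon_k=2\pi R^2/B_s$, and with $\epsilon'_k$ the fraction carried by $\mathcal H_1$. ∎

**Proof of Lemma 7.** The covariance of $\Gamma$ at angular distance $\vartheta$ is
$$2\sum_{j=1}^J\frac{\cos j\vartheta}{j}=2\int_{1/J}^1\Big(1-\frac{|\vartheta|}{r}\Big)_+\frac{dr}{r}+O(1).$$
Take $2m$ points $\vartheta_j$ with signs $\pm1$, and let $d_j$ be their nearest-neighbour distances. Each triangular kernel is positive semidefinite. At scale $r$, a point with $d_j>r$ decouples from the others and contributes 1. Therefore
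$$\operatorname{Var}\sum_j\pm\Gamma(\vartheta_j)\ge2\sum_j\log(1+Jd_j)-C_m .$$
The $2m$-th moment is thus at most $C_m\|g\|_\infty^{2m}\int\prod_j(Jd_j)^{-\delta'}$.

Split the integral according to the nearest-neighbour graph. Almost everywhere, each component is a tree with one doubled edge. Integrating from the leaves gives a finite constant, since $2\delta'<1$. ∎
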